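\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\usat}{u_{\mathrm{sat}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tb}{\bar\tau}

\title{One Krasovskii LMI Gives Event-Triggered MPC a Feasible Region and an ISS Gain Uniform in the Lengths of Constant State Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adaptive event-triggered model predictive control (ETMPC) of polytopic linear parameter-varying (LPV) systems with a fixed number of known constant state delays, saturating actuators and bounded disturbances. We assume that one delay-independent Lyapunov-Krasovskii linear matrix inequality (LMI) is feasible. It is strictly weaker than the cost LMI of Zhong, Lu, Zhang and Bao. For small enough initial conditions and disturbances, we obtain a recursively feasible scheme with exponential input-to-state stability (ISS) and a bound on the closed-loop cost. The admissible amplitudes, the overshoot constant and the ISS gain do not depend on the lengths of the delays. The invariant set is an intersection of level sets of Krasovskii functionals, in which a lag is weighted according to the number of delays needed to add up to it. On an example, this set tolerates a fixed disturbance for every delay $\tau$, whereas centered invariant ellipsoids tolerate only $O(\tau^{-1/2})$ under any controller, and no bounded Razumikhin-type product set with interior is invariant. The dependence of the decay rate on the longest delay has the optimal order, and exponential growth of the gain with the number of delays cannot be avoided in general.
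\end{abstract}

\noindent\textbf{\textit{Keywords:}} Model predictive control; adaptive event-triggering; linear parameter-varying systems; state delays; actuator saturation; invariant sets

\section{Introduction}
Min-max model predictive control (MPC) based on linear matrix inequalities (LMIs) computes online a feedback gain, a cost bound and an invariant ellipsoid on which the input limits hold~\cite{kothare}. For linear parameter-varying (LPV) plants with state delays, the usual cost bound is a Lyapunov-Krasovskii functional, and the ellipsoid is one of its level sets~\cite{jeong}. An event-triggered mechanism (ETM) with an internal variable~\cite{girard,hu2016} can be added to save computation and communication, which gives adaptive event-triggered MPC (ETMPC)~\cite{shi}.

Long delays are hard to combine with persistent disturbances and saturation. A Krasovskii functional sums over the delay window, so a persistent disturbance raises it in proportion to the delay. Saturation limits the level that the functional may reach. The certified disturbance therefore shrinks as the delay grows, even if the stability LMI does not contain the delay.

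The Razumikhin approach avoids this loss by using invariant sets in the original state space~\cite{lombardi,laraba,teng}, but it needs more than the Krasovskii LMI. Relaxed Razumikhin conditions characterize stability for a given delay~\cite{gielen}, and Krasovskii theorems for input-to-state stability (ISS) likewise concern a given maximal delay~\cite{chaillet,mironchenko}. Recent synthesis for delayed LPV plants by integral quadratic constraints addresses the $\mathcal L_2$ gain without input limits~\cite{wu}. Re-optimization causes a separate difficulty, because the Lyapunov function changes online. For delay-free plants, \cite{xie} obtains robust stability by freezing the gain near the origin.

The closest work is that of Zhong, Lu, Zhang and Bao~\cite{zhong}, whose plant, trigger and cost we adopt. Their Theorem~1 asserts that feasibility of an LMI problem implies ISS, by way of recursive feasibility. That result has three limitations: 1) the level set it uses need not be invariant, so that the theorem fails as printed, and for long delays no other centered ellipsoid can restore a delay-independent disturbance bound (Section~\ref{sec:ex}); 2) its ISS argument does not relate the Lyapunov functions computed at different events; 3) its LMIs force every vertex state matrix to have spectral radius below $2$, and their number is exponential in the number of inputs.

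This paper proves a corrected and stronger theorem. The contributions are as follows.
\begin{itemize}
\item We give an ETMPC scheme for several known constant delays. Initial feasibility implies recursive feasibility, exponential ISS and a bound on the cost actually incurred, with re-optimization allowed at every event (Theorem~\ref{thm:main}). The online problem is one semidefinite program, and the number and orders of its matrix inequalities do not depend on the delay lengths.
\item We show that the cost LMI alone makes this problem feasible for all delay lengths, on a ball of initial histories and for a disturbance bound that are both independent of these lengths. The overshoot constant and the ISS gain are independent of them too (Theorem~\ref{thm:uniform}). These constants do depend on the number of delays.
\item We prove lower bounds. On an explicit plant with delay $\tau$, the tolerated disturbance exceeds that of every centered invariant ellipsoid by a factor of order $\sqrt\tau$, and Razumikhin-type product sets do not exist. The order $1/\tau$ of our decay exponent and the exponential dependence on the number of delays are unavoidable (Propositions~\ref{prop:ell}--\ref{prop:l}).
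\end{itemize}

Deriving amplitude bounds from weighted energy bounds is classical for exponential weights~\cite{desoer}. Weights built from a path distance come from Agmon's decay estimates~\cite{agmon}, and families of quadratic functions that bound one another along trajectories appear in~\cite{ahmadi}. The new element is a family of this kind whose total weight stays bounded as the delays grow and which can be re-optimized online. Our guarantees are regional, and we prove no bound on the number of events.

Section~\ref{sec:pre} states the problem. Section~\ref{sec:design} contains the design and the two theorems. Section~\ref{sec:ex} gives the examples and lower bounds.

\textit{Notation:} $\|x\|$ is the Euclidean norm, $\|x\|_M^2=x^\top Mx$, and $a_+=\max\{a,0\}$. For a finite or infinite sequence of vectors, $\|\cdot\|_\infty$ is the supremum of their Euclidean norms. The vector $\mathbf 1_l\in\mathbb R^l$ has all entries $1$, and $\ast$ marks a block fixed by symmetry. Sums over $\rho$ run from $1$ to $l$.

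\section{Preliminaries and Problem Formulations}\label{sec:pre}
This section recalls the plant, the trigger and the cost of~\cite{zhong} and states the goals of the design.

\subsection{LPV dynamics with delays, saturation and disturbances}
The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=A(k)x_k+\sum_\rho\tilde A_\rho(k)x_{k-\tau_\rho}+B(k)\sigma(u_k)+D\omega_k,\qquad\|\omega_k\|\le d,
\end{equation}
with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$, $d>0$ and known integer delays $1\le\tau_1<\dots<\tau_l=\tb$. The map $\sigma$ clips each component to $[-\usat,\usat]$. The matrix $[A(k),\tilde A_1(k),\dots,\tilde A_l(k),B(k)]$ varies arbitrarily in the convex hull of the vertices $[A^v,\tilde A_1^v,\dots,\tilde A_l^v,B^v]$, $v=1,\dots,L$. The history $z_k=(x_k,\dots,x_{k-\tb})$ is available to the controller at events.

\subsection{Adaptive event-triggered mechanism}
At each event $k_t$, starting with $k_0=0$, the controller selects a gain $F$ and a matrix $\Phi>0$. Until the next event,
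\begin{equation}\label{eq:hold}
u_k=Fx_{k_t}=F(x_k+e_k),\qquad e_k=x_{k_t}-x_k .
\end{equation}
The next event is the first $k>k_t$ at which
\begin{equation}\label{eq:trig}
\varepsilon\big(\|x_{k_t}-x_k\|_\Phi^2-\theta\|x_k\|_\Phi^2\big)>\beta_k .
\end{equation}
The internal variable obeys
\begin{equation}\label{eq:beta}
\beta_{k+1}=\mu\beta_k+\theta\|x_k\|_\Phi^2-\|e_k\|_\Phi^2,\qquad\beta_0\ge0,
\end{equation}
where $\mu,\theta\in(0,1)$ and $\varepsilon\ge1/\mu$. At an event, \eqref{eq:beta} uses the new $\Phi$ and $e_k=0$. Hence $\beta_{k+1}\ge(\mu-1/\varepsilon)\beta_k\ge0$ at every step.

\subsection{MPC formulation}
Given $Q>0$, $R>0$ and $\varphi>0$, put
\[
J(k,K)=\sum_{i=k}^{K}\big(\|x_i\|_Q^2+\|u_i\|_R^2-\varphi\|\omega_i\|^2\big).
\]
At each event the controller minimizes a bound on $J_\infty(k)=\sup_{K\ge k}J(k,K)$ that is valid for all admissible parameters and disturbances. We use the following notion of stability.

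\begin{definition}\label{def:iss}
The closed loop is exponentially ISS on a set of initial conditions, with overshoot $M$, rate $\eta\in(0,1)$ and gain $g$, if every admissible trajectory starting in that set satisfies
\[
\|x_k\|_Q^2+\beta_k\le M\eta^k\big(\|z_0\|_\infty^2+\beta_0\big)+g\|\omega\|_\infty^2,\qquad k\ge0 .
\]
\end{definition}

This implies the mean-square ISS estimate of~\cite[Definition~1]{zhong}. To see it, sum over the blocks of $z_k$, and note that a block with negative time index has squared norm at most $\eta^{k-\tb}\|z_0\|_\infty^2$.

\subsection{Problem formulations}
We answer three questions.
\begin{enumerate}
\item Can $F$ and $\Phi$ be designed jointly by an LMI that is equivalent to the underlying dissipation inequality?
\item Does that inequality provide an invariant set that does not degenerate as the delays grow?
\item Do the ISS and cost bounds survive when the design is recomputed at every event?
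\end{enumerate}
Section~\ref{sec:cost} answers the first question, and Sections~\ref{sec:inv} and~\ref{sec:alg} answer the other two.

\section{Adaptive ETMPC Controller Design}\label{sec:design}
We use two functions of the history. An ordinary Krasovskii functional $V$ bounds the cost, and a second function $U$ gives invariance and ISS. For a vertex $v$ and vectors $x,y_1,\dots,y_l,e,\omega$, write
\[
x^+=A^vx+\sum_\rho\tilde A_\rho^vy_\rho+B^vF(x+e)+D\omega .
\]
Inequalities containing $x^+$ are required for all these vectors and all vertices. Since $\|x^+\|_P^2$ is convex in the plant matrices, they then hold on the whole polytope.

\subsection{Upper bound of the infinite-horizon cost}\label{sec:cost}
As in~\cite{zhong}, we include $\beta_k$ in the functional. For $P,S_1,\dots,S_l>0$, let
\begin{equation}\label{eq:V}
V_k=\|x_k\|_P^2+\sum_\rho\sum_{i=1}^{\tau_\rho}\|x_{k-i}\|_{S_\rho}^2+\beta_k .
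\end{equation}
The \emph{cost inequality} for $(P,S_\rho,\Phi,F)$ is
\begin{equation}\label{eq:C}
\begin{aligned}
&\|x^+\|_P^2+\sum_\rho\|x\|_{S_\rho}^2+\theta\|x\|_\Phi^2+\|x\|_Q^2+\|F(x+e)\|_R^2\\
&\qquad\le\|x\|_P^2+\sum_\rho\|y_\rho\|_{S_\rho}^2+\|e\|_\Phi^2+\varphi\|\omega\|^2 .
\end{aligned}
\end{equation}
It contains neither the delays nor $d$. Setting $y_\rho=0$, $e=0$ and $\omega=0$ gives
\begin{equation}\label{eq:PQ}
P\ge Q+\sum_\rho S_\rho .
\end{equation}

\begin{lemma}\label{lem:cost}
If \eqref{eq:C} holds, then every step of \eqref{eq:plant}, \eqref{eq:hold}, \eqref{eq:beta} with $\sigma(u_k)=u_k$ satisfies
\begin{equation}\label{eq:Vdec}
V_{k+1}-V_k\le-\|x_k\|_Q^2-\|u_k\|_R^2+\varphi\|\omega_k\|^2 .
\end{equation}
In the variables $X=P^{-1}$, $X_\rho=S_\rho^{-1}$, $\Psi=X\Phi X$ and $Y=FX$, inequality \eqref{eq:C} is equivalent to
\begin{equation}\label{eq:LMIC}
\begin{bmatrix}\Theta_1&\ast\\\Theta_2^v&\Theta_3\end{bmatrix}\ge0,\qquad v=1,\dots,L,
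\end{equation}
where $\Theta_1=\blkdiag\{X-\theta\Psi,X_1,\dots,X_l,\Psi,\varphi I\}$, $\Theta_3=\blkdiag\{X,X_1,\dots,X_l,I,I\}$ and
\[
\Theta_2^v=\begin{bmatrix}
A^vX+B^vY&[\tilde A_1^vX_1\ \cdots\ \tilde A_l^vX_l]&B^vY&D\\
\mathbf 1_l\otimes X&0&0&0\\
Q^{1/2}X&0&0&0\\
R^{1/2}Y&0&R^{1/2}Y&0
\end{bmatrix}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:beta}, the difference $V_{k+1}-V_k$ equals
\[
\|x_{k+1}\|_P^2-\|x_k\|_P^2+\sum_\rho\big(\|x_k\|_{S_\rho}^2-\|x_{k-\tau_\rho}\|_{S_\rho}^2\big)+\theta\|x_k\|_\Phi^2-\|e_k\|_\Phi^2-(1-\mu)\beta_k .
\]
Now \eqref{eq:C} and $\beta_k\ge0$ give \eqref{eq:Vdec}. Next let $\xi=(X^{-1}x,X_1^{-1}y_1,\dots,X_l^{-1}y_l,X^{-1}e,\omega)$. The right side of \eqref{eq:C} minus its left side is $\xi^\top(\Theta_1-\Theta_2^{v\top}\Theta_3^{-1}\Theta_2^v)\xi$, and a Schur complement gives \eqref{eq:LMIC}.
\end{proof}

\begin{remark}\label{rem:slack}
The variable $\Psi=X\Phi X$ is standard in event-triggered co-design~\cite{yue}. The cost LMI~(25) of~\cite{zhong}, stated for $l=1$, uses a slack matrix $W$ and a convex hull of saturated feedbacks instead. One vertex of that hull contains only the auxiliary gain $H$, as in~\cite{hulin}. At this vertex, the bounds (37)--(39) of~\cite{zhong} turn (25) into \eqref{eq:C} with $F=H$, $P=\gamma Y_1^{-1}$, $S_1=\gamma Y_2^{-1}$ and $\Phi=\gamma Y_3^{-1}$. So (25) implies \eqref{eq:C}.

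The converse fails. In (25), $W+W^\top\ge Y_1>0$, so $W$ is invertible. Evaluating the Schur complement of (25) at $(\xi,0,-\xi,0)$ with $\xi\ne0$ gives
\[
\|A^vW\xi\|_{Y_1^{-1}}^2\le\xi^\top(2W+2W^\top-Y_1-Y_3)\xi<4\|W\xi\|_{Y_1^{-1}}^2 ,
\]
where we used $(2W-Y_1)^\top Y_1^{-1}(2W-Y_1)\ge0$ and $Y_3>0$. Thus (25) forces the spectral radius of $A^v$ below $2$, whatever $\theta$ is. In Section~\ref{sec:ex}, \eqref{eq:C} holds with $A^v=2$.
\end{remark}

\subsection{Invariant set}\label{sec:inv}
To bound the state at a future time, we add up the dissipation inequalities of the preceding steps, with weight $w_i$ for the step that lies $i$ places before the last. The following conditions make this sum telescope.

\begin{definition}\label{def:w}
Let $\lambda\in[\mu,1)$ and $\kappa_1,\dots,\kappa_l\in(0,1)$. A positive sequence $(w_i)_{i\ge0}$, extended by $w_i=0$ for $i<0$, is \emph{admissible} if
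\begin{equation}\label{eq:w}
w_0=1,\qquad w_{i+1}\ge\lambda w_i,\qquad w_{i+\tau_\rho}\ge\kappa_\rho w_i\quad\text{for all }i,\rho,
\end{equation}
and if $w_{i+1}=\nu w_i$ for all $i\ge N$, for some $N\ge0$ and $\nu\in(0,1)$. We write
\[
\Lambda_j=\sum_{i\ge j}w_i,\qquad\Lambda=\Lambda_0,\qquad\eta=\max_{j\ge0}\frac{\Lambda_{j+1}}{\Lambda_j}.
\]
\end{definition}

The last ratio equals $\nu$ for $j\ge N$, so $\eta<1$. The total weight $\Lambda$ will multiply the disturbance. For geometric weights and fixed $\kappa_l$, it grows at least linearly in $\tb$. However, \eqref{eq:w} asks for large weights only near sums of a few delays, and the number of such lags does not grow with $\tb$.

\begin{lemma}\label{lem:w}
Let $0<\delta\le1-\mu$, $\lambda=\kappa_1=\dots=\kappa_l=1-\delta$ and $\nu=\lambda^{1/(2\tb)}$. Let $\ell(i)$ be the least number of terms from $\{1,\tau_1,\dots,\tau_l\}$, with repetition, whose sum is $i$, so that $\ell(0)=0$. Then
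\begin{equation}\label{eq:wdef}
w_i=\max\{\lambda^{\ell(i)},\,(1-\nu)\nu^i\}
\end{equation}
is admissible, and
\begin{equation}\label{eq:wb}
\Lambda\le\bar\Lambda:=1+\delta^{-(l+1)},\qquad
\eta\le1-\frac{(\delta/2)^{l+2}}{2\tb},\qquad
N\le1+\frac{2\tb}{\delta}\ln\frac{2\tb}{\delta}.
\end{equation}
\end{lemma}

\begin{proof}
Clearly $w_0=1$. For $m\in\{1,\tau_1,\dots,\tau_l\}$ we have $\ell(i+m)\le\ell(i)+1$ and $\nu^m\ge\lambda$. Both sequences in \eqref{eq:wdef} therefore satisfy the inequalities in \eqref{eq:w}, and so does their maximum.

Since $\ell(i)\ge i/\tb$, we have $\lambda^{\ell(i)}\le\nu^{2i}$. Hence $w_i=(1-\nu)\nu^i$ for $i\ge N:=\lceil\ln(1-\nu)/\ln\nu\rceil$. Bernoulli's inequality gives $-\ln\nu\ge1-\nu\ge\delta/(2\tb)$, which proves the bound on $N$.

For each $i$, fix a shortest representation $i=j_0+\sum_\rho j_\rho\tau_\rho$. Different $i$ have different tuples $(j_0,\dots,j_l)$, so
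\begin{equation}\label{eq:count}
\sum_{i\ge0}t^{\ell(i)}\le\sum_{j_0,\dots,j_l\ge0}t^{j_0+\dots+j_l}=(1-t)^{-(l+1)},\qquad0<t<1 .
\end{equation}
The choice $t=\lambda$ gives $\Lambda\le\bar\Lambda$.

Finally, $\lambda^{\ell(i)}\le\nu^j\lambda^{\ell(i)/2}$ for $i\ge j$. Using \eqref{eq:count} with $t=\sqrt\lambda\le1-\delta/2$, we obtain
\[
\Lambda_j\le\nu^j\big(1+(2/\delta)^{l+1}\big)\le2\nu^j(2/\delta)^{l+1}.
\]
Also $w_j\ge\nu^j\delta/(2\tb)$. The bound on $\eta$ follows from $\Lambda_{j+1}/\Lambda_j=1-w_j/\Lambda_j$.
\end{proof}

From now on, fix admissible weights and a number $\bar\gamma>0$, which will prescribe the ISS gain.

\begin{definition}\label{def:cert}
A \emph{certificate} is a tuple $\C=(P,S_\rho,T_\rho,\Phi,F,\gamma)$, with $P,S_\rho,T_\rho,\Phi>0$ and $0<\gamma\le\bar\gamma$, that satisfies \eqref{eq:C},
\begin{equation}\label{eq:I}
\|x^+\|_P^2+\sum_\rho\|x\|_{T_\rho}^2+\theta\|x\|_\Phi^2
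\le\lambda\|x\|_P^2+\sum_\rho\kappa_\rho\|y_\rho\|_{T_\rho}^2+\|e\|_\Phi^2+\frac{\gamma}{\Lambda d^2}\|\omega\|^2,
\end{equation}
and, for every row $f_i^\top$ of $F$,
\begin{equation}\label{eq:sat}
\gamma f_i^\top P^{-1}f_i\le\usat^2 .
\end{equation}
\end{definition}

For a certificate $\C$, put $p_k=\|x_k\|_P^2+\beta_k$ and define
\begin{equation}\label{eq:G}
G_{j,k}=w_jp_k+\sum_\rho\kappa_\rho\sum_{i=1}^{\tau_\rho}w_{j+i-\tau_\rho-1}\|x_{k-i}\|_{T_\rho}^2,\qquad
U_k=\max_{j\ge0}\frac{\Lambda\,G_{j,k}}{\gamma\,\Lambda_j}.
\end{equation}
The functional $G_{j,k}$ bounds the contribution of the present history to $p_{k+j}$. For $j\ge N+\tb$ we have $G_{j+1,k}=\nu G_{j,k}$ and $\Lambda_{j+1}=\nu\Lambda_j$, so the maximum may be restricted to $0\le j\le N+\tb$. Both $U_k$ and $V_k$ are functions of $(z_k,\beta_k)$, and we write $U_k(\C)$ and $V_k(\C)$ when the certificate matters. The invariant set is $\{U\le1\}$.

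\begin{lemma}\label{lem:U}
For every certificate,
\begin{equation}\label{eq:Ub}
p_k\le\gamma U_k\le\Lambda\Big((1-\lambda)p_k+\sum_\rho\max_{1\le i\le\tau_\rho}\|x_{k-i}\|_{T_\rho}^2\Big).
\end{equation}
Moreover, every step of \eqref{eq:plant}, \eqref{eq:hold}, \eqref{eq:beta} with $\sigma(u_k)=u_k$ satisfies
\begin{equation}\label{eq:Udec}
(U_{k+1}-m)_+\le\eta\,(U_k-m)_+\qquad\text{for all }m\ge\|\omega_k\|^2/d^2 .
\end{equation}
\end{lemma}

\begin{proof}
Weights with negative index vanish, so $G_{0,k}=p_k$. This is the lower bound in \eqref{eq:Ub}. The upper bound follows from two consequences of \eqref{eq:w}:
\[
w_j\le(1-\lambda)\Lambda_j,\qquad
\kappa_\rho\sum_{i=1}^{\tau_\rho}w_{j+i-\tau_\rho-1}\le\sum_{i=1}^{\tau_\rho}w_{j+i-1}\le\Lambda_j .
\]

To prove \eqref{eq:Udec}, compare $G_{j,k+1}$ with $G_{j+1,k}$. For $1\le i<\tau_\rho$, the term $\|x_{k-i}\|_{T_\rho}^2$ has the coefficient $\kappa_\rho w_{j+i-\tau_\rho}$ in both. Thus
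\begin{align*}
G_{j,k+1}-G_{j+1,k}
&=w_jp_{k+1}-w_{j+1}p_k+\sum_\rho\kappa_\rho\big(w_{j-\tau_\rho}\|x_k\|_{T_\rho}^2-w_j\|x_{k-\tau_\rho}\|_{T_\rho}^2\big)\\
&\le w_j\Big(p_{k+1}-\lambda p_k+\sum_\rho\big(\|x_k\|_{T_\rho}^2-\kappa_\rho\|x_{k-\tau_\rho}\|_{T_\rho}^2\big)\Big)\\
&\le w_j\Big(\frac{\gamma\|\omega_k\|^2}{\Lambda d^2}-(\lambda-\mu)\beta_k\Big)\le\frac{w_j\gamma m}{\Lambda}.
\end{align*}
The first inequality uses \eqref{eq:w}, and the second uses \eqref{eq:beta} and \eqref{eq:I}. Since $w_j=\Lambda_j-\Lambda_{j+1}$, it follows that
\[
\frac{\Lambda G_{j,k+1}}{\gamma\Lambda_j}\le\frac{\Lambda_{j+1}U_k+w_jm}{\Lambda_j}
=m+\frac{\Lambda_{j+1}}{\Lambda_j}(U_k-m)\le m+\eta(U_k-m)_+ .
\]
Maximizing over $j$ gives \eqref{eq:Udec}.
\end{proof}

\begin{remark}\label{rem:geo}
The weights $w_i=\lambda^i$ are admissible for $\kappa_\rho=\lambda^{\tau_\rho}$. They give $\Lambda=1/(1-\lambda)$ and the exponentially weighted Krasovskii functional
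\[
\gamma U_k=p_k+\sum_\rho\sum_{i=1}^{\tau_\rho}\lambda^{i-1}\|x_{k-i}\|_{T_\rho}^2 .
\]
For $l=\tau_1=1$, $T_1=S_1$ and $\lambda=1-\delta$, inequality \eqref{eq:I} is condition~(51) of~\cite{zhong} for the gain $H$. For longer delays these weights are the natural repair of that condition. The repaired design is therefore a special case of ours.
\end{remark}

\subsection{Adaptive ETMPC algorithm}\label{sec:alg}
The controller stores a certificate $\C^-$. Before time $0$ this is an arbitrary certificate $\C^0$ computed offline. At an event $k$ the controller solves
\begin{equation}\label{eq:opt}
\min_{\C}\ V_k(\C)\quad\text{over certificates with}\quad U_k(\C)\le c_k:=\min\{1,U_k(\C^-)\}.
\end{equation}
The objective is the cost bound itself, and the constraint prevents $U$ from jumping upward. Problem \eqref{eq:opt} is feasible exactly when some certificate has $U_k\le1$, because $\C^-$ is feasible whenever $c_k<1$.

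\begin{lemma}\label{lem:sdp}
Problem \eqref{eq:opt} is equivalent to a semidefinite program. Apart from positivity of the variables, it has $2L+n_u+2l+3$ LMIs whose orders do not depend on the delay lengths, and $N+\tb+2$ scalar linear inequalities.
\end{lemma}

\begin{proof}
Use the variables of Lemma~\ref{lem:cost} together with $Z_\rho=T_\rho^{-1}$ and $s=1/\gamma\ge1/\bar\gamma$. Then \eqref{eq:C} is \eqref{eq:LMIC}. The same Schur complement argument, with $\xi=(X^{-1}x,Z_1^{-1}y_1,\dots,Z_l^{-1}y_l,X^{-1}e,\omega/s)$, shows that \eqref{eq:I} is equivalent to
\[
\begin{bmatrix}\Theta_4&\ast\\\Theta_5^v&\Theta_6\end{bmatrix}\ge0,\qquad
\Theta_5^v=\begin{bmatrix}A^vX+B^vY&[\tilde A_1^vZ_1\ \cdots\ \tilde A_l^vZ_l]&B^vY&sD\\\mathbf 1_l\otimes X&0&0&0\end{bmatrix},
\]
for all $v$, where
\[
\Theta_4=\blkdiag\Big\{\lambda X-\theta\Psi,\kappa_1Z_1,\dots,\kappa_lZ_l,\Psi,\frac{s}{\Lambda d^2}I\Big\},\qquad
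\Theta_6=\blkdiag\{X,Z_1,\dots,Z_l\}.
\]
With $Y_{(i)}$ the $i$th row of $Y$, condition \eqref{eq:sat} becomes
$\left[\begin{smallmatrix}s\usat^2&Y_{(i)}\\\ast&X\end{smallmatrix}\right]\ge0$.

Introduce further variables subject to
\[
\begin{bmatrix}\bar P&I\\\ast&X\end{bmatrix}\ge0,\quad
\begin{bmatrix}\bar S_\rho&I\\\ast&X_\rho\end{bmatrix}\ge0,\quad
\begin{bmatrix}\hat P&sI\\\ast&X\end{bmatrix}\ge0,\quad
\begin{bmatrix}\hat T_\rho&sI\\\ast&Z_\rho\end{bmatrix}\ge0,\quad
\begin{bmatrix}\hat s&s\\\ast&1\end{bmatrix}\ge0 .
\]
These say that $\bar P\ge P$, $\bar S_\rho\ge S_\rho$, $\hat P\ge s^2P$, $\hat T_\rho\ge s^2T_\rho$ and $\hat s\ge s^2$. Take as objective \eqref{eq:V} with $\bar P,\bar S_\rho$ in place of $P,S_\rho$. The constraint $U_k\le c_k$ reads $s^2G_{j,k}\le sc_k\Lambda_j/\Lambda$ for $0\le j\le N+\tb$, and we impose it in the linear form
\[
w_j\big(x_k^\top\hat Px_k+\hat s\beta_k\big)+\sum_\rho\kappa_\rho\sum_{i=1}^{\tau_\rho}w_{j+i-\tau_\rho-1}\,x_{k-i}^\top\hat T_\rho x_{k-i}\le s\,c_k\frac{\Lambda_j}{\Lambda}.
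\]
The objective and these left sides are nondecreasing in the added variables, which may be set to their lower bounds. The two problems are therefore equivalent.
\end{proof}

Algorithm~\ref{alg} states the scheme. It does not require exact minimization.

\begin{algorithm}[h]
\caption{Adaptive ETMPC with a weighted invariant set}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Choose admissible weights, $\bar\gamma$, $\beta_0\ge0$ and a certificate $\C^0$. Set $\C^-\leftarrow\C^0$.
\FOR{$k=0,1,2,\dots$}
\IF{$k=0$ \OR \eqref{eq:trig} holds}
\STATE Find a feasible point $\C$ of \eqref{eq:opt}, with $V_k(\C)\le V_k(\C^-)$ if $\C^-$ is feasible. Any minimizer qualifies.
\STATE Set $\C^-\leftarrow\C$ and $k_t\leftarrow k$. Take $F$ and $\Phi$ from $\C$.
\ENDIF
\STATE Apply $u_k=Fx_{k_t}$ and update $\beta$ by \eqref{eq:beta}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\C_k$ denote the certificate in force when $u_k$ is applied.

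\begin{theorem}\label{thm:main}
Apply Algorithm~\ref{alg} to the plant \eqref{eq:plant}, and suppose that \eqref{eq:opt} is feasible at $k=0$. Then the following hold for all admissible parameters and disturbances.
\begin{enumerate}
\item[(i)] Problem \eqref{eq:opt} is feasible at every event, and $\sigma(u_k)=u_k$ for all $k$.
\item[(ii)] The closed loop is exponentially ISS on the set of feasible initial conditions, and
\begin{equation}\label{eq:iss}
\|x_k\|_Q^2+\beta_k\le\bar\gamma\Big(\eta^kU_0(\C^0)+\frac{\|\omega\|_\infty^2}{d^2}\Big),\qquad k\ge0 .
\end{equation}
\item[(iii)] The closed-loop cost satisfies $J_\infty(k)\le V_k(\C_k)$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
We proceed in three steps.

Step 1 (Recursive Feasibility): We show by induction that $\C_k$ exists, $U_k(\C_k)\le1$ and $\sigma(u_k)=u_k$. At any event where \eqref{eq:opt} is feasible, \eqref{eq:Ub} gives $\|x_k\|_P^2\le\gamma$ for the new certificate. By \eqref{eq:sat} and the Cauchy-Schwarz inequality, $|f_i^\top x_k|\le\usat$. This settles $k=0$.

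Assume the claim at time $k$. Then \eqref{eq:Udec} with $m=1$ gives $U_{k+1}(\C_k)\le1$. If $k+1$ is not an event, the certificate and the input are unchanged, and the claim persists. If it is an event, then $c_{k+1}=U_{k+1}(\C_k)$, so $\C_k$ is feasible and the claim follows as above. In both cases,
\begin{equation}\label{eq:nojump}
U_{k+1}(\C_{k+1})\le U_{k+1}(\C_k),\qquad V_{k+1}(\C_{k+1})\le V_{k+1}(\C_k).
\end{equation}

Step 2 (Exponential ISS): Let $m=\|\omega\|_\infty^2/d^2$. By \eqref{eq:Udec} and \eqref{eq:nojump},
\[
\big(U_{k+1}(\C_{k+1})-m\big)_+\le\eta\big(U_k(\C_k)-m\big)_+ .
\]
Since $U_0(\C_0)\le c_0\le U_0(\C^0)$, we get $U_k(\C_k)\le\eta^kU_0(\C^0)+m$. By \eqref{eq:PQ} and \eqref{eq:Ub}, every certificate satisfies $\|x_k\|_Q^2+\beta_k\le\bar\gamma U_k$. This proves \eqref{eq:iss}. The upper bound in \eqref{eq:Ub}, applied to the fixed certificate $\C^0$, bounds $U_0(\C^0)$ by a constant times $\|z_0\|_\infty^2+\beta_0$, as Definition~\ref{def:iss} requires.

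Step 3 (Closed-Loop Cost): Summing \eqref{eq:Vdec} and using \eqref{eq:nojump} gives
\[
J(k,K)\le V_k(\C_k)-V_{K+1}(\C_{K+1})\le V_k(\C_k).\qedhere
\]
\end{proof}

With the weights of Lemma~\ref{lem:w}, no separate invariance condition has to be assumed, and the constants become uniform in the delays. This is our main result.

\begin{theorem}\label{thm:uniform}
Suppose that \eqref{eq:C} has a solution $(P,S_\rho,\Phi,F)$ with $P,S_\rho,\Phi>0$. Choose $q>0$ with $qP\le Q$, and $\gamma>0$ satisfying \eqref{eq:sat}. Put
\[
\delta=\min\{q/3,\,1-\mu\},\qquad\bar\Lambda=1+\delta^{-(l+1)},\qquad d_*=\sqrt{\frac{\gamma}{\varphi\bar\Lambda}} .
\]
For any constant delays $1\le\tau_1<\dots<\tau_l=\tb$, use the weights \eqref{eq:wdef}, $\bar\gamma=\gamma$ and $d=d_*$. Then $\C^0=(P,S_\rho,S_\rho/(1-\delta),\Phi,F,\gamma)$ is a certificate. If
\begin{equation}\label{eq:region}
2\tr(P)\|z_0\|_\infty^2+\beta_0\le\gamma/\bar\Lambda\qquad\text{and}\qquad\|\omega\|_\infty\le d_*,
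\end{equation}
then Algorithm~\ref{alg} is feasible at every event, $J_\infty(0)\le V_0(\C^0)$, and for all $k\ge0$,
\begin{equation}\label{eq:uniform}
\|x_k\|_Q^2+\beta_k\le\bar\Lambda\Big(1-\frac{(\delta/2)^{l+2}}{2\tb}\Big)^{k}\big(2\tr(P)\|z_0\|_\infty^2+\beta_0\big)+\varphi\bar\Lambda\|\omega\|_\infty^2 .
\end{equation}
\end{theorem}

\begin{proof}
Write $\lambda=1-\delta$ and $T_\rho=S_\rho/\lambda$. By \eqref{eq:PQ}, we have $\sum_\rho S_\rho\le P$ and $q\le1$, so $\delta\le1/3$. Therefore
\[
\sum_\rho(T_\rho-S_\rho)+\delta P\le\Big(\frac{\delta}{1-\delta}+\delta\Big)P\le3\delta P\le Q .
\]
Insert this lower bound for $Q$ into \eqref{eq:C} and drop the term with $R$. Since $S_\rho=\kappa_\rho T_\rho$ and $\varphi=\gamma/(\bar\Lambda d_*^2)\le\gamma/(\Lambda d_*^2)$, we obtain \eqref{eq:I}. So $\C^0$ is a certificate.

Next, $\sum_\rho\tr T_\rho\le\frac32\tr P$ and $\delta+\frac32\le2$. Hence \eqref{eq:Ub} gives
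\[
\gamma U_0(\C^0)\le\bar\Lambda\big(2\tr(P)\|z_0\|_\infty^2+\beta_0\big).
\]
Under \eqref{eq:region}, $\C^0$ is thus feasible at $k=0$, and $V_0(\C_0)\le V_0(\C^0)$. The conclusions follow from Theorem~\ref{thm:main}, the bound on $\eta$ in \eqref{eq:wb}, and $\gamma/d_*^2=\varphi\bar\Lambda$.
\end{proof}

\begin{remark}
The delay lengths enter \eqref{eq:region} and \eqref{eq:uniform} only through the decay rate. By Remark~\ref{rem:slack}, Theorem~\ref{thm:uniform} applies whenever the cost LMI of~\cite{zhong} is feasible. Under \eqref{eq:region}, Algorithm~\ref{alg} may also keep $\C^0$ forever. Its $F$ and $\Phi$ do not depend on the delays, so this one event-triggered controller achieves \eqref{eq:uniform} even when the constant delays are unknown.
\end{remark}

\section{Analytical Examples}\label{sec:ex}
This section compares the invariant set with the two usual alternatives and shows which losses in \eqref{eq:uniform} are necessary. We check scalar inequalities with the Cauchy-Schwarz test
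\begin{equation}\label{eq:cs}
\Big(\sum_ia_i\xi_i\Big)^2\le\sum_im_i\xi_i^2\qquad\text{if all }m_i>0\text{ and }\sum_ia_i^2/m_i\le1 .
\end{equation}
Call a nonempty set of histories \emph{robustly controlled invariant} if, at each of its points, some input keeps the next history in the set for all admissible parameters and disturbances. Consider the scalar plant
\begin{equation}\label{eq:ex1}
x_{k+1}=ax_k+b_kx_{k-\tau}+\sigma(u_k)+\omega_k,\qquad|b_k|\le b,\quad\usat=1,
\end{equation}
with $a>1$ and $b>0$. The next bound covers the level sets of all positive definite quadratic functionals of the history, under all controllers.

\begin{proposition}\label{prop:ell}
If \eqref{eq:ex1} has a bounded robustly controlled invariant set, then $d\le1/a$. If it has one of the form $E=\{z\in\mathbb R^{\tau+1}:z^\top\Pi^{-1}z\le1\}$ with $\Pi>0$, then
\begin{equation}\label{eq:nogo}
d\le\frac{1}{a+(a-1)b\sqrt{\tau+1}} .
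\end{equation}
\end{proposition}

\begin{proof}
Let $r^+$ and $r^-$ be the suprema of $x_k$ and $-x_k$ over the set. Taking $b_k=0$ and $\omega_k=\pm d$ gives $ar^\pm-1+d\le r^\pm$, that is, $r^\pm\le(1-d)/(a-1)$. The two successors of one point differ by $2d$, so $r^++r^-\ge2d$. Hence $d\le1/a$.

For the ellipsoid, let $r_i=\sqrt{\Pi_{ii}}$ be the maximum of $x_{k-i}$ on $E$, for $0\le i\le\tau$. The history shifts at each step, so invariance gives $r_0\le r_1\le\dots\le r_\tau$. At a point of $E$ with $x_{k-\tau}=r_\tau$, the choices $(b_k,\omega_k)=\pm(b,d)$ produce values of $x_{k+1}$ that differ by $2(br_\tau+d)$. Therefore
\begin{equation}\label{eq:rt}
br_\tau+d\le r_0\le\frac{1-d}{a-1}.
\end{equation}

Now order the coordinates from oldest to newest, and write $\Pi=CC^\top$ with $C$ lower triangular and $0<C_{ii}\le r_\tau$. Start from $z_0=0$, take $b_k=0$, and apply inputs that keep the history in $E$. The $i$th entry of $C^{-1}(x_1,\dots,x_{\tau+1})^\top$ is $\omega_{i-1}/C_{ii}$ plus a quantity that is fixed before $\omega_{i-1}$ is chosen. One of the choices $\omega_{i-1}=\pm d$ gives this entry modulus at least $d/r_\tau$. Make these choices in turn. Since $z_{\tau+1}\in E$, we get $(\tau+1)d^2\le r_\tau^2$. Together with \eqref{eq:rt}, this is \eqref{eq:nogo}.
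\end{proof}

Take $a=2$, $b=1/4$, $Q=0.1$, $R=0.05$, $\varphi=2$, $\theta=1/320$ and $\mu\le1/2$. Use the weights \eqref{eq:wdef} with $\delta=1/2$, so that $\Lambda\le5$. For $d=1/6$ and every $\tau$, a certificate is
\[
P=1,\qquad S_1=T_1=0.4,\qquad\Phi=32,\qquad F=-2,\qquad\gamma=\bar\gamma=1/4 .
\]
Indeed, \eqref{eq:sat} holds and $x^+=\pm y/4-2e+\omega$. Using $(x+e)^2\le2x^2+2e^2$, we see that \eqref{eq:C} and \eqref{eq:I} follow from
\[
(x^+)^2\le0.4y^2+31.6e^2+2\omega^2\qquad\text{and}\qquad(x^+)^2\le0.2y^2+32e^2+1.8\omega^2,
\]
and both pass the test \eqref{eq:cs}. By \eqref{eq:Ub}, Theorem~\ref{thm:main} applies whenever $18\|z_0\|_\infty^2+10\beta_0\le1$.

The tolerated disturbance $d=1/6$ is within a factor $3$ of the limit $1/2$ that holds for every bounded invariant set. Ellipsoids need $d\le4/(8+\sqrt{\tau+1})$, which is below $1/6$ for $\tau\ge256$ and tends to zero. By Remark~\ref{rem:slack}, the LMIs of~\cite{zhong} are infeasible for this plant.

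To exclude Razumikhin-type sets as well, append two uncontrolled states to this example:
\begin{equation}\label{eq:ex2}
\xi_{k+1}=0.6\,(\xi_k+\zeta_{k-\tau}),\qquad\zeta_{k+1}=0.6\,(\xi_k-\zeta_{k-\tau}).
\end{equation}

\begin{proposition}\label{prop:raz}
The plant \eqref{eq:ex1}, \eqref{eq:ex2}, with the above data and $Q=0.1I$, satisfies the hypothesis of Theorem~\ref{thm:uniform}. For every $\tau\ge1$:
\begin{enumerate}
\item[(i)] a robustly controlled invariant ellipsoid centered at the origin can exist only if \eqref{eq:nogo} holds;
\item[(ii)] no set $K^{\tau+1}$, with $K\subset\mathbb R^3$ bounded and with nonempty interior, is robustly controlled invariant;
\item[(iii)] under any controller, the rate in Definition~\ref{def:iss} on a neighborhood of the origin is at least $1-1/(\tau+2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\xi_{k+1}^2+\zeta_{k+1}^2=0.72(\xi_k^2+\zeta_{k-\tau}^2)$. Hence \eqref{eq:C} holds with $P=I$, $S_1=\operatorname{diag}(0.4,0.1,0.8)$, $\Phi=\operatorname{diag}(32,1,1)$ and $F=[-2\ \ 0\ \ 0]$.

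For (i), project the ellipsoid onto the history of the first state. The image is a robustly controlled invariant ellipsoid for \eqref{eq:ex1}.

For (ii), let $h_1,h_2>0$ be the widths of $K$ in the coordinates $\xi$ and $\zeta$. The current and delayed states range independently over $K$. Invariance therefore requires $h_i\ge0.6(h_1+h_2)$ for $i=1,2$, and adding the two inequalities gives a contradiction.

For (iii), system \eqref{eq:ex2} has a nonzero solution proportional to $t^k$ for each root $t$ of
\[
t^{\tau+2}-0.6t^{\tau+1}+0.6t-0.72 .
\]
The product of the roots has modulus $0.72$. So some root satisfies $|t|^2\ge0.72^{2/(\tau+2)}\ge1-1/(\tau+2)$, and no input affects this mode.
\end{proof}

Part (iii) shows that the order $1/\tb$ in \eqref{eq:uniform} is optimal. The gain $\varphi\bar\Lambda$ grows exponentially with the number of delays, and this too is necessary.

\begin{proposition}\label{prop:l}
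For every $l$ there is a plant with $l$ states, $l$ delays and $B=0$ with the following properties. Inequality \eqref{eq:C} holds with $P=I$, $Q=I/4$ and $\varphi=2$. Some admissible trajectory with $z_0=0$ reaches $\|x_k\|^2\ge(5/4)^ld^2$.
\end{proposition}

\begin{proof}
Let $A=0$, $D=I$ and $\tau_\rho=2^\rho-1$, and let $\mathbf e_1,\dots,\mathbf e_l$ be the standard basis. The vertices will be finitely many tuples $\tilde A_\rho=\frac12h_\rho\mathbf e_m\mathbf e_\rho^\top$ with $1\le m\le l$ and $\|h\|\le1$. For each of them,
\[
\|x^+\|^2\le\tfrac12\sum_\rho(\mathbf e_\rho^\top y_\rho)^2+2\|\omega\|^2 .
\]
So \eqref{eq:C} holds with $F=0$, $\Phi=I/8$ and $S_\rho=\frac12\mathbf e_\rho\mathbf e_\rho^\top+I/(8l)$.

Arrange the subsets $\mathcal J$ of $\{1,\dots,l\}$ in a tree with root $\emptyset$. The children of $\mathcal J$ are the sets $\mathcal J\cup\{\rho\}$ with $\rho$ smaller than every element of $\mathcal J$. Each subset occurs once, at depth $|\mathcal J|$. Put $m(\mathcal J)=\min\mathcal J$, $m(\emptyset)=1$, and
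\[
t(\mathcal J)=2^{l+1}-\sum_{\rho\in\mathcal J}2^\rho,\qquad
a_{\mathcal J}=d+\frac12\Big(\sum_{\mathcal J'\text{ child of }\mathcal J}a_{\mathcal J'}^2\Big)^{1/2}.
\]
The times $t(\mathcal J)$ are distinct and positive. At step $k=t(\mathcal J)-1$, take $m=m(\mathcal J)$ and $\omega_k=d\,\mathbf e_m$. Take for $h$ the unit vector whose entries are proportional to $a_{\mathcal J\cup\{\rho\}}$ on the children and zero elsewhere, or $h=0$ if $\mathcal J$ is a leaf. At all other steps take $h=0$ and $\omega_k=0$. These choices define the vertices.

For a child, $k-\tau_\rho=t(\mathcal J\cup\{\rho\})$ and $m(\mathcal J\cup\{\rho\})=\rho$. Induction from the leaves gives $x_{t(\mathcal J)}=a_{\mathcal J}\mathbf e_{m(\mathcal J)}$. Since $a_{\mathcal J}^2\ge d^2+\frac14\sum_{\mathcal J'}a_{\mathcal J'}^2$, we conclude that
\[
a_\emptyset^2\ge d^2\sum_{\mathcal J}4^{-|\mathcal J|}=(5/4)^ld^2 .\qedhere
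\]
\end{proof}

Finally, we justify the statement that Theorem~1 of~\cite{zhong} needs correction. In the next remark, the variables and the equation numbers (25)--(51) are those of that paper.

\begin{remark}
The invariance LMI~(47) omits the factor $1-\delta$ that appears in~(51). Take \eqref{eq:ex1} with $a=1.1$, $b_k\equiv0$ and $d=0.6$. Let $\delta=0.5$, $\mu=0.4$, $\theta=0.05$, $\varphi=25/18$, and
\[
\gamma=1,\qquad W=Y_1=Y_3=25,\qquad W_{\tau_1}=Y_2=500,\qquad Y_4=Y_5=-5 .
\]
Then (47) reduces to $(0.9x-0.2e+\omega)^2\le0.9x^2+e^2+\frac{625}{18}\omega^2$, which passes \eqref{eq:cs} strictly. LMI~(25) differs only by the terms in $Q$ and $R$, so it holds when these are small. Conditions (26) and (41) hold for $x_0=5$, zero past and $\beta_0=0$. The problem is thus feasible. Yet $\omega_k\equiv0.6$ gives $x_{k+1}-4\ge1.1(x_k-4)$ for every input, and the state diverges.

Restoring the factor does not restore invariance for long delays, since the estimate~(48) leaves out the intermediate states of the window. Take $a=1.1$, $b=d=\delta=\theta=0.1$, $\mu=0.4$, $\gamma=P=\Phi=1$, $P_{\tau_1}=0.2$ and $F=H=-0.6$. Then (41) holds with $W=1$, and (51) reduces to
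\[
(0.5x\pm0.1y-0.6e+\omega)^2\le0.6x^2+0.18y^2+e^2+10\omega^2 ,
\]
which passes \eqref{eq:cs} and does not involve $\tau$. If $\{V\le\gamma\}$ were invariant, then, because $\beta$ stays nonnegative, its slice $\beta=0$ would be a robustly controlled invariant ellipsoid with $d=0.1$. For large $\tau$ this contradicts \eqref{eq:nogo}.
\end{remark}

\end{document}
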